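# Exact order of peaking in output feedback tracking control for bilinear systems

Claude

*Autonomous unpublished manuscript*

*Abstract* This paper determines the worst-case transient of the passivity-based tracking controller for dissipative bilinear systems with known parameters, when the state is supplied by a dissipative Luenberger observer. Firstly, no small-gain condition is needed. The loop is uniformly globally asymptotically stable if and only if the full-information loop is uniformly asymptotically stable and the observer is uniformly exponentially stable along the reference input. An initial estimation error of size $R$ then inflates the peak tracking error and the settling time by at most $\exp(O(R^2))$. Next, a lossless time-invariant plant with four states is constructed for which both quantities reach $\exp(cR^2)$, for every admissible pair of gains and some $c>0$ depending on them. With scalar gains, this also occurs for a periodic plant whose dissipation is persistently exciting. Finally, an exponentially large voltage peak is exhibited in an unloaded boost converter with unmeasured current.

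## I. Introduction

Averaged models of power converters are bilinear systems in which the control redistributes stored energy. Their incremental models are passive, which leads to simple state feedback laws for regulation [2] and tracking [3]. Output feedback is harder, because these systems are usually unobservable for some inputs.

The classical separation results [4], [5] rely on bounded feedback that stays close to an observable input. For general stabilizing feedback in dissipative systems, Sacchelli et al. obtain semiglobal regulation with a small observer gain [6, Theorem 4]. They obtain global regulation with a gain scheduled on the estimate and the output error [6, Theorem 17]. Other designs switch the control to restore observability [7], or use a finite-time observer under an excitation assumption [8].

For tracking, Zare, Aliyari Shoorehdeli, Tavan and Sabahi [1] propose to replace the rank condition of [3] by persistency of excitation (PE), and feed the unsaturated controller with an observer. Their Proposition 4 asserts global exponential stability for small controller gains. The threshold in its proof depends on the initial estimation error [1, (94)–(99)], so the argument is semiglobal. This leaves open what happens when the gains are fixed and the error is large.

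This paper answers that question for known parameters. The restriction on the gain can be removed, and local asymptotic stability of the full-information loop, uniform in time, suffices in place of global exponential stability. However, the resulting transient bound is $\exp(O(R^2))$. The main result is a single plant showing that this order cannot be improved by any admissible tuning. This happens although neither the full-information tracking error nor the estimation error ever gains energy. It differs from classical peaking [9], where the transient grows with a design gain. To my knowledge, no comparable lower bound is known for this class. The bound concerns the certainty-equivalence structure of [1], not arbitrary output feedback.

Section II states the problem. The upper bound is proved in Section III and the lower bound in Section IV. Section V examines the PE condition and the exponential stability claim of [1]. Section VI treats the converter.

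## II. Problem formulation

Consider the system

$$\dot x=[\mathcal A(u)-\mathcal D]x+\mathcal B_0(s)u+\mathcal Es,\qquad y=\mathcal C^\top(u)x,\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\mathcal A(u)=\mathcal A_0+\mathcal J(u)$ and $\mathcal J(u)=\sum_i u_i\mathcal J_i$. The mappings $\mathcal B_0$ and $\mathcal C$ are globally Lipschitz. The signal $s$ and the reference input $u_d$ are bounded and piecewise continuous. The reference $x_d$ is a bounded solution of (1) for $u=u_d$. Define

$$\mathcal B(t):=\mathcal B_0(s)+[\mathcal J_1x_d,\dots,\mathcal J_mx_d].$$

*Assumption 1* There is $P=P^\top>0$ such that $P\mathcal A(u)$ is skew-symmetric for all $u$, and $P\mathcal D+\mathcal D^\top P\ge0$.

The output feedback controller of [1] is

$$\dot{\hat x}=[\mathcal A(u)-\mathcal D]\hat x+\mathcal B_0(s)u+\mathcal Es+\Gamma(u)\big(y-\mathcal C^\top(u)\hat x\big),\tag{2}$$

$$u=u_d-K\mathcal B^\top P(\hat x-x_d).\tag{3}$$

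*Definition 1* Let $\mathcal F(u):=\mathcal A(u)-\mathcal D-\Gamma(u)\mathcal C^\top(u)$. The tuning $(K,\Gamma)$ is *admissible* if $K=K^\top>0$, $\Gamma$ is globally Lipschitz, and there are $P_o=P_o^\top>0$ and $\mu>0$ such that

$$\xi^\top P_o\mathcal F(u)\xi\le-\mu|\mathcal C^\top(u)\xi|^2\quad\text{for all }\xi,u.\tag{4}$$

This is the inequality form of the hypothesis imposed on (2) in [1]. It always holds for $\Gamma=\gamma P^{-1}\mathcal C$ with $\gamma>0$. Write $|\xi|_o^2:=\xi^\top P_o\xi$.

With $z:=\hat x-x_d$, $\bar x:=x-\hat x$, $\eta:=\mathcal C^\top(u)\bar x$ and $\nu:=u-u_d=-K\mathcal B^\top Pz$, the closed loop is

$$\dot z=[\mathcal A(u)-\mathcal D]z+\mathcal B\nu+\Gamma(u)\eta,\qquad \dot{\bar x}=\mathcal F(u)\bar x.\tag{5}$$

Its restriction to the invariant set $\bar x=0$ is the *full-information loop*.

*Assumption 2* The origin of the full-information loop is locally uniformly asymptotically stable.

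*Assumption 3* The system $\dot\xi=\mathcal F(u_d(t))\xi$ is uniformly exponentially stable.

Assumption 3 is Assumption 5 of [1]. No observability is assumed along the input that is actually applied.

*Definition 2* Consider all $t_0\ge0$ and all solutions with $|z(t_0)|\le\rho$ and $|\bar x(t_0)|\le R$. The *peak* $\Pi(\rho,R)$ is the supremum of $|x(t)-x_d(t)|$ over these solutions and all $t\ge t_0$. The *settling time* $\Theta(\rho,R)$ is the supremum of the values $t-t_0\ge0$ at which $|x(t)-x_d(t)|\ge1$, or zero if there are none.

The objective is to find the worst possible growth of $\Pi$ and $\Theta$ under Assumptions 1–3.

## III. Global tracking for arbitrary gains

*Proposition 1* Consider the system (1) verifying Assumption 1, with an admissible tuning. The origin of (5) is uniformly globally asymptotically stable (UGAS) if and only if Assumptions 2 and 3 hold. In that case there are $\kappa,\alpha,\beta>0$ such that

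$$U:=(1+z^\top Pz)\exp(\kappa|\bar x|_o^2)-1$$

satisfies, along every solution and for all $t\ge t_0$,

$$U(t)\le5U(t_0)\exp\big(-\alpha\max\{0,\;t-t_0-\beta U(t_0)\}\big).\tag{6}$$

In particular, the origin is locally exponentially stable and, for some $c_0>0$,

$$\Pi(\rho,R)\le c_0(1+\rho)e^{c_0R^2},\qquad \Theta(\rho,R)\le c_0(1+\rho^2)e^{c_0R^2}.\tag{7}$$

*Proof 1* After a linear change of coordinates, assume $P=I$. Put $q:=z^\top\mathcal Dz+\nu^\top K^{-1}\nu\ge0$. Since $u_d$ is bounded and $\Gamma,\mathcal C$ are Lipschitz, there is $c_1>0$ such that

$$\|\mathcal J(\nu)\|\le c_1\sqrt q,\quad \|\Gamma(u)\|\le c_1(1+\sqrt q),\quad \|\mathcal F(u)-\mathcal F(u_d)\|_o\le c_1(\sqrt q+q).\tag{8}$$

From (4), (5) and Young's inequality,

$$\tfrac{d}{dt}|\bar x|_o^2\le-2\mu|\eta|^2,\tag{9}$$

$$\tfrac{d}{dt}|z|^2=-2q+2z^\top\Gamma(u)\eta\le-q+2c_1|z||\eta|+c_1^2|z|^2|\eta|^2.\tag{10}$$

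Thus $\eta\in\mathcal L_2$, and all solutions are forward complete by Gronwall's inequality.

*Step 1: the systems along the reference.* Let $\Phi_c$ and $\Phi_o$ be the transition matrices of $\mathcal L(t):=\mathcal A(u_d)-\mathcal D-\mathcal BK\mathcal B^\top$ and $\mathcal F(u_d)$. They are nonexpansive in $|\cdot|$ and $|\cdot|_o$, respectively. The first equation of (5) reads

$$\dot z=\mathcal Lz+\mathcal J(\nu)z+\Gamma(u)\eta.\tag{11}$$

Under Assumption 2, choose $\varepsilon,T_0>0$ such that $|z(t)|=\varepsilon$ implies $|z(t+T_0)|\le\varepsilon/2$ in the full-information loop. We claim that $\sup_t\|\Phi_c(t+T_0,t)\|<1$.

Otherwise, there are solutions of $\dot\zeta_k=\mathcal L\zeta_k$ with $|\zeta_k(t_k)|=\varepsilon$ and $|\zeta_k(t_k+T_0)|\to\varepsilon$. Their energy balance gives $\int_{t_k}^{t_k+T_0}|\mathcal B^\top\zeta_k|^2\to0$. By (11), they solve the full-information loop up to a residual tending to zero in $\mathcal L_1$. Both they and the exact solutions with the same initial values stay in the ball of radius $\varepsilon$, where the vector field is Lipschitz uniformly in $t$. Gronwall's inequality now contradicts the choice of $T_0$.

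The same argument proves necessity. If (5) is UGAS, Assumption 2 is immediate. Choose $T_0$ such that $z(t)=0$ and $|\bar x(t)|_o=1$ imply $|\bar x(t+T_0)|_o\le1/2$. If $\sup_t\|\Phi_o(t+T_0,t)\|_o=1$, there are solutions of $\dot\xi_k=\mathcal F(u_d)\xi_k$ with initial norm one and final norm tending to one. By (4), the pairs $(0,\xi_k)$ solve (5) up to a residual $\Gamma(u_d)\mathcal C^\top(u_d)\xi_k$ tending to zero in $\mathcal L_1$. This is again a contradiction, so Assumption 3 holds.

*Step 2: decrease over a time window.* Now let Assumptions 2 and 3 hold. Fix $T$ such that $\|\Phi_c(t+T,t)\|\le1/4$ and $\|\Phi_o(t+T,t)\|_o\le1/4$ for all $t$. Choose $\delta\in(0,1]$ with $c_1(\sqrt{T\delta}+\delta)\le1/4$, and set

$$\lambda:=c_1^2\max\{4(1+\sqrt T)^2,\;1+2T/\delta\},\qquad\kappa:=\lambda/\mu.$$

On any window of length $T$, let $a:=\int q$ and $b:=\int|\eta|^2$. Denote the values of $|z|^2,|\bar x|_o^2,U$ at its two ends by $Z_j,X_j,U_j$, $j=0,1$. By (9),

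$$\lambda b\le\kappa(X_0-X_1)/2.\tag{12}$$

Suppose first that $a\le\delta$. Then $\sigma:=\int|\Gamma(u)\eta|\le c_1(1+\sqrt T)\sqrt b$, and the identity in (10) gives $|z|\le\sqrt{Z_0}+\sigma$ on the window. Variation of constants and (8) yield

$$\sqrt{Z_1}\le\tfrac14\sqrt{Z_0}+\tfrac14(\sqrt{Z_0}+\sigma)+\sigma,\qquad \sqrt{X_1}\le\tfrac14\sqrt{X_0}+\tfrac14\sqrt{X_0}.$$

Hence $Z_1\le Z_0/2+\lambda b$ and $X_1\le X_0/4$. Using (12),

$$1+U_1\le(1+\tfrac12Z_0)e^{\lambda b+\kappa X_1}\le(1+\tfrac58Z_0)e^{\frac58\kappa X_0}.$$

The function $\theta\mapsto(1+\theta Z_0)e^{\theta\kappa X_0}-1$ is convex on $[0,1]$ and vanishes at zero. Therefore

$$U_1\le\tfrac58U_0.\tag{13}$$

Suppose next that $a>\delta$. Young's inequality in (10) gives

$$\tfrac d{dt}|z|^2\le-q+\delta/(2T)+\lambda|\eta|^2|z|^2.$$

Thus $Z_1\le e^{\lambda b}(Z_0+\delta/2)-a$, and so $1+Z_1\le e^{\lambda b}(1+Z_0)-\delta/2$. Multiplying by $e^{\kappa X_1}\ge1$ and using (12), we get

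$$U_1\le U_0-\delta/2.\tag{14}$$

*Step 3: conclusion.* Inequality (10) also gives $\frac d{dt}|z|^2\le|z|^2/T+\lambda(1+|z|^2)|\eta|^2$. Together with (9), this implies $\dot U\le U/T$, so $U$ grows by a factor of at most $e$ inside a window.

Among consecutive windows starting at $t_0$, at most $2U(t_0)/\delta$ are of type (14), and all others satisfy (13). Since $8e/5<5$, we obtain (6) with $\alpha=T^{-1}\ln(8/5)$ and $\beta=2T/\delta$. The remaining claims follow from $U\ge|z|^2+\kappa|\bar x|_o^2$ and $x-x_d=z+\bar x$. ∎

*Remark 1* Step 1 is a version of the output injection argument familiar from adaptive identification [10]. The comparison of growth and integrability in Step 2 is in the spirit of cascade analysis [11], although (5) is not a cascade. The additional observation is that a window in which the observer fails to contract must dissipate a fixed amount of energy. This amount is enough to absorb a square-integrable innovation.

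## IV. A matching lower bound

Consider the lossless time-invariant plant

$$\begin{aligned}
\dot x_1&=1-2u_1+u_2+u_1(x_2-x_3)+u_2x_4,\\
\dot x_2&=u_1-u_2-u_1x_1-u_2x_3,\\
\dot x_3&=u_1x_1+u_2x_2,\\
\dot x_4&=-u_2x_1,
\end{aligned}\qquad y=\begin{bmatrix}x_2\\x_3\end{bmatrix},\tag{15}$$

with $x_d=0$ and $u_d=(1,1)^\top$. Let $e_1,\dots,e_4$ be the standard basis. The plant has the form (1) and verifies Assumption 1, with $P=I$, $\mathcal A_0=\mathcal D=0$, $\mathcal Es=e_1$, $\mathcal C=[e_2,e_3]$ and

$$\mathcal B=\begin{bmatrix}-S\\0\end{bmatrix},\qquad S=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}>0.$$

*Proposition 2* For the plant (15), every admissible tuning verifies Assumptions 2 and 3. Moreover, for every admissible tuning there are $M,c>0$ such that, for all $R\ge M$ and $\rho\ge MR$,

$$\Pi(2\rho,2R)\ge\rho\,e^{cR^2},\qquad\Theta(2\rho,2R)\ge\rho^2e^{cR^2}.\tag{16}$$

Thus (7) is sharp up to the constants. Taking $\rho=MR$, an initial condition of norm $O(R)$ produces a peak of at least $e^{cR^2}$.

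The mechanism is as follows. A large value of $x_3$ forces the input close to the unobservable value $u=0$. The second input then holds $x_1$ near one by drawing on an estimation error stored in $x_4$, and the source supplies power at rate $x_1$. Each doubling of $x_3$ costs only a bounded amount of estimation error energy, of which about $R^2$ is available.

*Proof 2* A solution of $\dot\xi=\mathcal J(u_d)\xi$ with $\xi_1\equiv\xi_2\equiv0$ has $\xi_3=0$ by the second row, and then $\xi_4=0$ by the first. A solution with $\xi_2\equiv\xi_3\equiv0$ has $\xi_1=0$ by the third row, and then $\xi_4=0$. By LaSalle's principle, $\mathcal J(u_d)-\mathcal BK\mathcal B^\top$ and $\mathcal F(u_d)$ are Hurwitz. This gives Assumptions 2 and 3.

Below, the constants in $O(\cdot)$ depend only on the tuning, and $M$ is taken large compared with them. Note that $\rho\ge M^2$.

*Step 1: structure of admissible observers.* Let $N:=\ker\mathcal C^\top=\operatorname{span}\{e_1,e_4\}$, and let $N^\perp$ be its $P_o$-orthogonal complement. Put $Q(u):=P_o\mathcal F(u)+\mathcal F^\top(u)P_o\le0$.

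For $\xi\in N$, the quantity $\xi^\top Q(u)\xi=2\xi^\top P_o\mathcal J(u)\xi$ is nonpositive and odd in $u$. It therefore vanishes, and semidefiniteness gives $Q(u)\xi=0$. Since $\bar x-\mathcal C\eta\in N$, we obtain the two-sided estimate

$$\tfrac d{dt}|\bar x|_o^2=\eta^\top\mathcal C^\top Q(u)\mathcal C\eta=O(|\eta|^2)\quad\text{for }|u|\le1.\tag{17}$$

At $u=0$, the identity $Q(0)\xi=-\mathcal C\Gamma^\top(0)P_o\xi=0$ shows that the range of $\Gamma(0)$ lies in $N^\perp$. Let $w:=e_3-e_2$. For $\xi\in N$ we have $\mathcal J_1\xi=\xi_1w$, and hence $\xi_1\,\xi^\top P_ow=0$. It follows that $w\in N^\perp$.

Set $H:=\mathcal C^\top\Gamma(0)$. The map $\mathcal C^\top:N^\perp\to\mathbb R^2$ is a bijection, and it conjugates the restriction of $\Gamma(0)\mathcal C^\top$ to $H$. By (4), the eigenvalues of this restriction have positive real parts. Consequently,

$$-H\text{ is Hurwitz},\qquad\Gamma(0)H^{-1}\mathcal C^\top w=w.\tag{18}$$

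The last identity holds because both sides lie in $N^\perp$ and have the same image under $\mathcal C^\top$.

*Step 2: the initial condition.* Write $p:=(\hat x_1,\hat x_2)^\top$, $r:=\hat x_3$ and $g:=\Gamma(u)\eta$. The control is $u=u_d+KSp$, and $-KS$ is Hurwitz because $K,S>0$. Thus $(u,r,\hat x_4,x_1,\eta,\bar x_4)$ are affine coordinates for the closed loop. The velocities $f:=\dot p$ and $h:=\dot\eta$ are

$$\begin{aligned}
f_1&=1-u_1(r+2-\hat x_2)+u_2(1+\hat x_4)+g_1,\\
f_2&=u_1(1-\hat x_1)-u_2(r+1)+g_2,\\
h&=u_1\bar x_1\,\mathcal C^\top w+u_2(-\eta_2,\eta_1)^\top-\mathcal C^\top g.
\end{aligned}\tag{19}$$

Fix $r=\rho$, $\hat x_4=0$, $x_1=1$ and $\bar x_4=R$. On the set $|u|\le3/(2\rho)$, $|\eta|\le\rho^{-1/2}$, we have

$$u+f/\rho=(1/\rho,0)^\top+O(\rho^{-3/2}),\qquad\eta+H^{-1}h=O(1/\rho).$$

The map $(u,\eta)\mapsto(u+f/\rho,\eta+H^{-1}h)$ therefore sends this set into itself. By Brouwer's theorem it has a fixed point, which we take as the initial condition. Then $f(0)=h(0)=0$, $|\hat x(0)|\le2\rho$ and $|\bar x(0)|\le2R$.

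*Step 3: a trapping region.* Let $[0,t_*]$ be the maximal interval on which

$$r\ge\frac\rho2,\quad|u|\le\frac2r,\quad|\hat x_4|\le\sqrt r,\quad|x_1-1|\le\frac12,\quad|f|\le\frac1{r^2},\quad|h|\le\frac1{r^2},\tag{20}$$

$$|\bar x_4-R|\le R/2.\tag{21}$$

All these inequalities are strict initially, and $t_*<\infty$ because $r\to0$ by Proposition 1. We show that the six inequalities (20) remain strict on $[0,t_*]$.

On this interval $p=O(1)$, and hence $\bar x_1=x_1-\hat x_1=O(1)$. The last equation of (19) reads $(H+O(1/r))\eta=u_1\bar x_1\mathcal C^\top w-h$. With (18), this gives

$$\eta=O(1/r),\qquad g=u_1\bar x_1w+O(r^{-2}).\tag{22}$$

Substituting in the first two equations of (19), we obtain

$$ru_1=1+O(r^{-1/2}),\qquad r^2u_2=1-x_1+O(r^{-1/2}).\tag{23}$$

In particular, $|u|<2/r$. Since $\dot r=u_1\hat x_1+u_2\hat x_2+g_3$, we also have $r\dot r=x_1+O(r^{-1/2})$. Therefore

$$\frac13\le r\dot r\le2,\qquad r\ge\rho,\qquad\int_0^t\frac{d\tau}{r^2}\le3\ln\frac{r(t)}\rho.\tag{24}$$

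Next, $\dot{\hat x}_4=-u_2\hat x_1+g_4=O(r^{-2})$. By (24), $|\hat x_4|=O(\ln r)<\sqrt r$.

The first component of the estimation error satisfies

$$\dot{\bar x}_1=u_1(\eta_1-\eta_2)+u_2\bar x_4-g_1=u_2\bar x_4+O(r^{-2})=O(Rr^{-2}).\tag{25}$$

As $\dot x_1=f_1+\dot{\bar x}_1$, it follows that

$$r^2\dot x_1=\bar x_4\big[1-x_1+O(r^{-1/2})+O(1/R)\big].$$

This is positive at $x_1=1/2$ and negative at $x_1=3/2$. Hence $|x_1-1|<1/2$.

It remains to bound $f$ and $h$. We have $\dot u=KSf$. Since $\Gamma$ is Lipschitz, $g$ is absolutely continuous and, almost everywhere,

$$\dot g=\Gamma(0)h+O(|u||h|+|f||\eta|)=\Gamma(0)h+O(r^{-3}).$$

Differentiating (19) and using (20)–(25) yields

$$\dot f=-rKSf+O(r^{-3/2}),\qquad\dot h=-Hh+O(|f|+Rr^{-3}).$$

Put $\varphi:=r^2f$ and $\psi:=r^2h$. In the time variable $\sigma=\int r\,dt$, the first equation gives

$$d\varphi/d\sigma=-KS\varphi+O(\rho^{-1/2}),\qquad\varphi(0)=0.$$

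Since $-KS$ is Hurwitz, $\varphi=O(\rho^{-1/2})$. The second equation then gives

$$\dot\psi=-H\psi+O(\rho^{-1/2}+R/\rho),\qquad\psi(0)=0.$$

By (18), $\psi=O(1/M)$. Thus $|\varphi|,|\psi|<1$, and all of (20) is strict.

*Step 4: the size of the peak.* By maximality, (21) is an equality at $t_*$, so $\bar x_4^2$ has changed by at least $3R^2/4$. The other components of $\bar x$ are $O(1)$, which gives $|\bar x|_o^2=|e_4|_o^2\bar x_4^2+O(R)$. Using (17), (22) and (24), we get

$$\tfrac12|e_4|_o^2R^2\le\Big||\bar x(t_*)|_o^2-|\bar x(0)|_o^2\Big|=O\Big(\ln\frac{r(t_*)}\rho\Big).$$

Hence $r(t_*)\ge\rho e^{2cR^2}$ for some $c>0$ depending only on the tuning. Finally, $x_3=r+O(1/r)$, and (24) gives $t_*\ge(r^2(t_*)-\rho^2)/4$. For large $M$, both bounds in (16) follow. ∎

*Remark 2* Along this trajectory, $|u|\le2/\rho$ up to time $t_*$. The lower bounds therefore persist under any actuator saturation that leaves a neighborhood of $u=0$ unchanged.

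## V. Persistency of excitation and exponential stability

The excitation conditions of [1] and [3] concern the matrix

$$W(t):=\tfrac12(P\mathcal D+\mathcal D^\top P)+P\mathcal BK\mathcal B^\top P,$$

denoted by $\mathfrak Q\mathfrak Q^\top$ in [1]. With $\tilde x:=x-x_d$, we have

$$\tfrac12\tfrac d{dt}\,\tilde x^\top P\tilde x=-\tilde x^\top W\tilde x+\tilde x^\top P\mathcal BK\mathcal B^\top P\bar x.$$

Since $|\bar x|_o$ is nonincreasing, the uniform rank condition $W(t)\ge\varepsilon I$ gives $\Pi(\rho,R)=O(\rho+R)$. The PE condition of [1] asks only that $\int_t^{t+T}W\ge\varepsilon I$ for all $t$. The next result shows that this relaxation admits the worst possible peak.

*Corollary 3* There is a periodic plant with eight states, verifying Assumption 1, with the following property. For all $k,\gamma>0$, the tuning $K=kI$, $\Gamma=\gamma\mathcal C$ verifies Assumptions 2 and 3 and the PE condition, and (16) holds for suitable $M,c>0$.

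*Proof 3* Take $\mathcal J$ and $\mathcal B$ from (15). On $\mathbb C^4\cong\mathbb R^8$, consider

$$\dot X=[\mathrm i+\mathcal J(u_1,u_2)]X+e^{\mathrm it}\big[e_1+\mathcal B\,(u_1,u_2)^\top+\mathrm i(u_3e_3+u_4e_4)\big],$$

with $y=(X_2,X_3)^\top$, $X_d=0$ and $u_d=(1,1,0,0)^\top$. This has the form (1) with $s=(\cos t,\sin t)^\top$ and $P=I$. The quadratic form of $\int_t^{t+2\pi}W$ is

$$k\pi\big(|S(X_1,X_2)^\top|^2+|X_3|^2+|X_4|^2\big),$$

so the PE condition holds.

Write $e^{-\mathrm it}X=x+\mathrm ix'$, and transform the estimate in the same way. The real parts obey exactly the closed loop of Proposition 2. The imaginary part obeys $\dot x'=\mathcal J(u_1,u_2)x'+u_3e_3+u_4e_4$, with $(u_3,u_4)=-k(\hat x_3',\hat x_4')$.

A solution of $\dot\xi=\mathcal J(1,1)\xi$ with $\xi_3\equiv\xi_4\equiv0$ vanishes, by its last two rows. Thus both blocks of the linearized full-information loop are Hurwitz. The observer error along the reference consists of two copies of the Hurwitz system in Proof 2. This gives Assumptions 2 and 3, and solutions with zero imaginary parts give (16). ∎

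*Remark 3* The global exponential stability asserted in [1, Proposition 4] cannot be retained, even under the rank condition. Consider $\dot x=u-1$, $y=x\tanh u$, with $x_d=0$, $u_d=1$ and $\Gamma(u)=\gamma\tanh u$, $\gamma>0$. The full-information loop is $\dot x=-Kx$, and all hypotheses of that proposition hold.

Start from $\hat x(0)=0$ and $x(0)=R>0$. Then $\bar x$ stays positive, and $\dot u=K(1-u-\gamma\bar x\tanh^2u)$ keeps $u$ in $[0,1]$. Hence $x(t)\ge R-t$, which rules out global exponential stability for every $K>0$.

*Remark 4* The full-information loops in Proposition 2 and Corollary 3 are UGAS and locally exponentially stable. They are not claimed to be globally exponentially stable. The worst peak under that stronger hypothesis, without the rank condition, is not determined here.

## VI. Example: boost converter

Take the circuit of [1, Section VI] with a constant source and no load. In units for which the inductance, capacitance and source voltage equal one, its model is

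$$\frac{di}{dt}=1-uv,\qquad\frac{dv}{dt}=ui,\qquad y=v.$$

The reference is $(0,V_d)$ with $V_d>0$, so $u_d=1/V_d$. The controller (3) is $u=u_d+k\hat\imath$, where $k=KV_d$. As in [1], let $\Gamma(u)=(\gamma_1u,\gamma_2)^\top$ with $a:=1+\gamma_1>0$ and $\gamma_2>0$. This tuning is admissible with $P_o=\operatorname{diag}(1/a,1)$. With $\bar\imath=i-\hat\imath$ and $\eta=v-\hat v$, the closed loop is

$$\dot u=k(1-uv+au\eta),\qquad\dot v=ui,\qquad\dot{\bar\imath}=-au\eta,\qquad\dot\eta=u\bar\imath-\gamma_2\eta,\tag{26}$$

where $i=\bar\imath+(u-u_d)/k$.

The linearized full-information loop and $\mathcal F(u_d)$ both have negative trace and positive determinant. By Proposition 1, the reference is UGAS for all these gains. For $K=V_d=1$ and $\gamma_1=0$, this is Example 13 of [6] after an affine change of variables. There, semiglobal stability was obtained for sufficiently small constant observer gain.

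*Proposition 4* Let (26) start from $v=\bar\imath=R$, $u=1/R$ and $\eta=1/\gamma_2$. Then, as $R\to\infty$,

$$\max_{t\ge0}v(t)\ge\exp\Big[\Big(\frac{\gamma_2}{1+\gamma_1}-o(1)\Big)R\Big].$$

The control stays in $(0,1)$ until this voltage is reached.

*Proof 4* Fix $\varepsilon\in(0,1)$ and put $\theta:=v\eta/\bar\imath$. Consider the maximal interval on which

$$\bar\imath\ge\varepsilon R,\qquad|uv-1|\le\varepsilon,\qquad0\le\gamma_2\theta\le1+2\varepsilon.$$

It is bounded, by Proposition 1. On it, $u,v>0$ and $\eta\ge0$. For large $R$ we also have $i\ge\bar\imath-u_d/k\ge(1-\varepsilon)\bar\imath$. Therefore $v\ge R$ and $\bar\imath\le R$, so $u=O(1/R)$, $\eta=O(1)$ and $\dot v=O(1)$. From (26),

$$\tfrac d{dt}(uv)=kv\,[1-uv+O(1/R)],\qquad\dot\theta=uv-\gamma_2\theta+O(1/R).$$

For large $R$, these derivatives point strictly inward at the bounds on $uv$ and $\theta$. The interval thus ends with $\bar\imath=\varepsilon R$. Throughout it,

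$$\frac d{dt}\ln v\ge(1-\varepsilon)^2\frac{\bar\imath}{v^2},\qquad-\dot{\bar\imath}\le\frac a{\gamma_2}(1+2\varepsilon)^2\frac{\bar\imath}{v^2}.$$

Integrating, at the final time we have

$$\ln\frac vR\ge\frac{\gamma_2}a\,\frac{(1-\varepsilon)^3}{(1+2\varepsilon)^2}\,R.$$

Since $\varepsilon$ is arbitrary, the claim follows. ∎

Physically, the controller keeps the estimated current bounded while the true current charges the capacitor. As the voltage rises, the control falls like $1/v$, and the current becomes harder to observe. Increasing the observer gain $\gamma_2$ increases the exponent in this lower bound.

## References

[1] A. R. Zare, M. Aliyari Shoorehdeli, M. Tavan and K. Sabahi, "Adaptive output feedback tracking control for bilinear systems," arXiv:2309.01002, 2023.

[2] S. R. Sanders and G. C. Verghese, "Lyapunov-based control for switched power converters," *IEEE Trans. Power Electron.*, vol. 7, 1992.

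[3] R. Cisneros, M. Pirro, G. Bergna, R. Ortega, G. Ippoliti and M. Molinas, "Global tracking passivity-based PI control of bilinear systems and its application to the boost and modular multilevel converters," arXiv:1503.07376, 2015.

[4] J.-P. Gauthier and I. Kupka, "A separation principle for bilinear systems with dissipative drift," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[5] W. Lin, "Input saturation and global stabilization of nonlinear systems via state and output feedback," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[6] L. Sacchelli, L. Brivadis, V. Andrieu, U. Serres and J.-P. Gauthier, "Dynamic output feedback stabilization of non-uniformly observable dissipative systems," arXiv:1911.07595, version of June 2020.

[7] L. Brivadis and L. Sacchelli, "Output feedback stabilization of non-uniformly observable systems by means of a switched Kalman-like observer," arXiv:2211.08786, 2022.

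[8] A. Bobtsov, R. Ortega, N. Nikolaev and W. He, "A globally stable practically implementable PI passivity-based controller for switched power converters," arXiv:2005.01671, 2020.

[9] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[10] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[11] E. Panteley and A. Loría, "Growth rate conditions for uniform asymptotic stability of cascaded time-varying systems," *Automatica*, vol. 37, 2001.
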